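# Asymptotically Unimprovable Local Search on Unimodal Pseudoboolean Functions with a Given Number of Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function computations are needed to minimize an implicitly given unimodal function of $n$ Boolean variables that takes at most $b$ values. Unimodal means that every point but one has a strictly better neighbour. For $n\ll b\ll 2^n/n^{3/2}$ the deterministic information complexity is $(1-\rho+o(1))nb$, where $\rho\in[0,1/2]$ has binary entropy $(\log_2 b)/n$. It is attained by a local search that scans the coordinates in a special order. For $n\ll b\ll 2^{n/2}/\sqrt n$ the randomized complexity is $(1/2+o(1))nb$, which closes the gap in the bounds of Droste, Jansen and Wegener. For $n\ll\ell\ll 2^n/n^4$, steepest descent is asymptotically optimal among deterministic algorithms on the unimodal functions that it always minimizes within $\ell$ moves.

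**Key words:** unimodal pseudoboolean functions, local search, information complexity, black-box complexity, bootstrap percolation.

## 1. Introduction

Antamoshkin and Semenkin (1998), continuing the work of Antamoshkin, Saraev and Semenkin (1990), estimated the cost of steepest descent on unimodal pseudoboolean functions. Their estimates are quadratic for weakly nonmonotone functions and exponential in general. The goal of this line of work is an *unimprovable* algorithm, one that attains the information complexity of a class. The estimates of 1998, however, are upper bounds only.

The aim of the present work is to find unimprovable algorithms, including the leading constant, in the wide range between these two extremes.

The exponential extreme has been studied in detail. Llewellyn, Tovey and Trick (1989) placed the deterministic complexity of finding a local minimum on the cube between $\Omega(2^n/\sqrt n)$ and $O(2^n\log n/\sqrt n)$. Aldous (1983) showed that descent from the best point of a random sample costs $O(\sqrt{n2^n})$ on average. Zhang (2009), improving on Aldous and on Aaronson (2006), proved this order optimal.

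The intermediate range was considered by Droste, Jansen and Wegener (2006). On unimodal functions with at most $b$ values, simple heuristics need $O(nb)$ computations. These authors proved the randomized lower bound $\Omega(b/\log^2 b)$ for $2n\le b=2^{o(n)}$. To our knowledge, the asymptotic complexity of this class has not been determined in either model. Reviews are given by Doerr (2018) and by Brânzei, Panageas and Paparas (2026).

The problem under study is

$$f(X)\longrightarrow\min,\qquad f:B_2^n\to R^1,\qquad B_2^n=\{0,1\}^n .$$

An algorithm may compute $f$ at arbitrary points, chosen adaptively, and may remember all values. Its cost is the number of computations up to and including the first one at the minimum point. For a class $\mathcal F$, let $D(\mathcal F)$ be the least worst-case cost of a deterministic algorithm, and $R(\mathcal F)$ the least worst-case expected cost of a randomized one.

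Let $\mathcal U(n,b)$ be the class of unimodal functions with at most $b$ values. Let $\mathcal S(n,\ell)$ be the class of unimodal functions on which steepest descent makes at most $\ell$ moves, for every initial point and every way of breaking ties. Define $\rho=\rho(n,b)\in[0,1/2]$ by

$$h(\rho)=\frac{\log_2 b}{n},\qquad h(x)=-x\log_2x-(1-x)\log_2(1-x).$$

Writing $u\ll v$ for $u/v\to0$ as $n\to\infty$, we prove

$$D(\mathcal U(n,b))=(1-\rho+o(1))\,nb\qquad\text{for } n\ll b\ll 2^n/n^{3/2},\tag{1}$$

$$D(\mathcal S(n,\ell))=(1+o(1))\,n\ell\qquad\text{for } n\ll \ell\ll 2^n/n^{4},\tag{2}$$

$$R(\mathcal U(n,b))=(1/2+o(1))\,nb\qquad\text{for } n\ll b\ll 2^{n/2}/\sqrt n.\tag{3}$$

The main result is (1). It says that, up to $o(n)$, the deterministic price of one improvement is $n$ minus the radius of a Hamming ball with $b$ points. The upper bound comes from a new scanning order. The lower bound comes from a connection with bootstrap percolation. By the upper bounds quoted above, the upper end of the range in (1) is best possible up to a logarithmic factor, and that in (3) is of the best possible order.

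Section 2 contains the notions and lemmas needed for the lower bounds. Section 3 describes the algorithms and proves (1)–(3). Section 4 discusses what remains open.

## 2. Auxiliary Notions and Results

We write $d(X,Y)$ for the Hamming distance and $X+e_i$ for $X$ with coordinate $i$ inverted. The set $\partial A$ consists of the points outside $A$ that have a neighbour in $A$. Put $V(n,k)=\sum_{j=0}^kC_n^j$. We use the standard inequalities

$$\frac{2^{nh(k/n)}}{n+1}\le V(n,k)\le 2^{nh(k/n)},\qquad 0\le k\le n/2.\tag{4}$$

Throughout, $\varepsilon>0$ is fixed and $n$ is sufficiently large.

DEFINITION 1. A function is *unimodal* if every point except one, denoted $X^*$, has a neighbour with a strictly smaller value.

This is condition (26) of Antamoshkin and Semenkin (1998). The point $X^*$ is then the unique global minimum.

DEFINITION 2. A *walk* is a sequence $X^0,\dots,X^m$ in which consecutive points are neighbours. Points may repeat. For $0\le t\le m$ put

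$$f_t(Y)=\begin{cases}-\max\{s\le t: X^s=Y\}, & Y\in\{X^0,\dots,X^t\},\\ d(Y,X^0), & \text{otherwise.}\end{cases}$$

Functions of this kind are the usual source of lower bounds for local search (Aaronson, 2006; Droste *et al.*, 2006).

**Lemma 1.** *The function $f_t$ is unimodal with minimum point $X^t$, and its values are integers in $[-t,n]$. If $Y\notin\{X^{t+1},\dots,X^m\}$ then $f_m(Y)=f_t(Y)$. Otherwise $f_m(Y)<-t$.*

*Proof.* A point outside $\{X^0,\dots,X^t\}$ is improved by any step towards $X^0$. A point last visited at time $s<t$ is improved by the step to $X^{s+1}$. The other assertions follow from the definition. ∎

DEFINITION 3. A nonempty set $K\subset B_2^n$ is *$r$-dense* if each of its points has at least $r$ neighbours in $K$.

Part (a) of the next lemma is a form of the lower bound of Morrison and Noel (2018) for bootstrap percolation on the cube. The proof follows the polynomial method of Hambardzumyan, Hatami and Qian (2020).

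**Lemma 2.** *Let $E\subset B_2^n$.*

*(a) If $(k+1)|E|<V(n,k)$, then $B_2^n\setminus E$ contains an $(n-k)$-dense set.*

*(b) If $|E|<2^{n-1}$, then $B_2^n\setminus E$ contains an $n(1/2-2^{-n}|E|)$-dense set.*

*Proof.* (a) Attach to each $X=(x_1,\dots,x_n)$ the real polynomial

$$p_X(u)=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}c_I\prod_{i\in I}x_i\,(u-i),$$

of degree at most $k$ in $u$. Requiring $p_X\equiv0$ for all $X\in E$ imposes at most $(k+1)|E|$ homogeneous linear conditions on the $V(n,k)$ coefficients $c_I$. Take a nonzero solution and put $K=\{X:p_X\not\equiv0\}$.

The map $X\mapsto p_X(0)$ is a nonzero multilinear polynomial, so $K\ne\emptyset$. Every term containing $x_i$ vanishes at $u=i$, so $p_X(i)=p_{X+e_i}(i)$. For $X\in K$ this number is nonzero for at least $n-k$ indices $i$, and for these $X+e_i\in K$.

(b) Put $r=n(1/2-2^{-n}|E|)>0$. The complement of $E$ spans at least $r2^n$ edges. Repeated deletion of points of degree less than $r$ removes fewer than $r2^n$ edges, so it stops at an $r$-dense set. ∎

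COROLLARY 1. If $b\ll2^n/n^{3/2}$ and $|E|=O(n^{3/2}b)$, then $B_2^n\setminus E$ contains a $(1-\rho-\varepsilon)n$-dense set.

*Proof.* If $\rho\ge(1-\varepsilon)/2$, use part (b) and $|E|=o(2^n)$. Otherwise take $k=\lfloor(\rho+\varepsilon/2)n\rfloor$. The function $h$ is continuous and strictly increasing on $[0,1/2]$. Hence (4) gives $V(n,k)\ge b\,2^{cn}/(n+1)$ with $c=c(\varepsilon)>0$, and part (a) applies. ∎

A dense set may be cut off from the rest of the cube by points already computed. The next lemmas exclude this. We use a standard consequence of the isoperimetric theorem of Harper (1966): there is an absolute constant $c_0>0$ such that, with $\gamma=c_0/\sqrt n$,

$$|\partial A|\ge2\gamma|A|\qquad\text{whenever } |A|\le\tfrac34\,2^n.\tag{5}$$

The following pruning argument is familiar from the study of faulty networks (Bagchi *et al.*, 2006).

**Lemma 3.** *If $|Z|\le\gamma2^{n-2}$, there is a set $G=G(Z)\subset B_2^n\setminus Z$ such that $|B_2^n\setminus G|\le(1+1/\gamma)|Z|$ and*

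$$|\partial A\cap G|\ge\gamma|A|\qquad\text{for all } A\subset G,\ |A|\le2^{n-1}.\tag{6}$$

*Proof.* Let $A_0$ be a largest set with $|A_0|\le\frac34 2^n$ and $|\partial A_0\setminus Z|\le\gamma|A_0|$. The empty set has these properties, so $A_0$ exists. By (5), $|A_0|\le|Z|/\gamma\le2^{n-2}$. Put $G=B_2^n\setminus(A_0\cup Z)$. For nonempty $A$ as in (6), the maximality of $A_0$ gives

$$\gamma|A_0|+\gamma|A|<|\partial(A_0\cup A)\setminus Z|\le\gamma|A_0|+|\partial A\cap G|.\qquad∎$$

The next definition uses a potential in the spirit of Erdős and Selfridge (1973).

DEFINITION 4. Let $\theta=n^{-2/3}$ and $\Psi_F(X)=\sum_{Y\in F}\theta^{d(X,Y)}$. The point $X$ is *$F$-safe* if $\Psi_F(X)<1$.

REMARK 1. An $F$-safe point lies outside $F$ and has fewer than $n^{2/3}$ neighbours in $F$.

**Lemma 4.** *Let $q\ge0$ and let $K$ be $(q+2\varepsilon n)$-dense. Let $F\subset F'$, $|F'|\le n^3$ and $|F'\setminus F|\le q$. Then every $F$-safe point $X\in K$ has at least $\varepsilon n/2$ neighbours in $K$ that are $F'$-safe.*

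*Proof.* Let $C$ be the set of neighbours of $X$ in $K\setminus F'$. By Remark 1, $|C|\ge\varepsilon n$. For $Y\in F'$ put $j=d(X,Y)$, and let $a(Y)$ be the mean of $\theta^{d(X',Y)}$ over $X'\in C$.

If $j=0$ then $a(Y)=\theta$. If $j=1$ then $a(Y)=\theta^2$, because $Y\notin C$. In general at most $j$ points of $C$ are nearer to $Y$ than $X$ is, so

$$a(Y)\le\theta^{j+1}+\frac{j\,\theta^{j-1}}{\varepsilon n}.$$

For $j\le6$ this is at most $\eta\theta^j$, where $\eta=\theta+6/(\varepsilon n\theta)=O(n^{-1/3})$. For $j\ge7$ we have $a(Y)\le\theta^6=n^{-4}$.

Now sum $a(Y)$ over $F'$. The points of $F$ with $j\le6$ contribute at most $\eta\Psi_F(X)<\eta$. The at most $q\le n$ points of $F'\setminus F$ with $j\le6$ contribute at most $\theta+n\theta^2$. All other points contribute at most $1/n$. So the mean of $\Psi_{F'}$ over $C$ is $O(n^{-1/3})$, and at least half of the points of $C$ are $F'$-safe. ∎

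Put $L=5+\lceil2n/\gamma\rceil=O(n^{3/2})$.

**Lemma 5.** *Let $G$ satisfy (6), let $K\subset G$ be $2\varepsilon n$-dense, and let $|F|\le n^3$. From every $F$-safe point $X\in K$, more than $2^{n-1}$ points can be reached in at most $L$ steps inside $G\setminus F$. If $F=\emptyset$, this holds for every $X\in G$.*

*Proof.* Let $A_t$ be the set reached from $X$ in at most $t$ steps inside $G\setminus F$. Apply Lemma 4 repeatedly with $q=0$ and $F'=F$. It gives at least $(\varepsilon n/2-4)^5$ walks of five steps from $X$ that use five different coordinates and pass through safe points of $K$. At most $120$ of them share an endpoint, so $|A_5|\ge n^4$.

While $n^4\le|A_t|\le2^{n-1}$, condition (6) gives

$$|A_{t+1}|\ge(1+\gamma)|A_t|-n^3\ge(1+\gamma/2)|A_t|.$$

Since $(1+\gamma/2)^{2n/\gamma}\ge2^n$, the first assertion follows. If $F=\emptyset$, then (6) gives this growth from $t=0$. ∎

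DEFINITION 5. Fix a deterministic algorithm and an integer $q\ge1$. If the algorithm stops, let it continue with arbitrary computations. The *adversary* answers the algorithm while building a walk. It works in phases, each consisting of three steps.

1. Let $Z$ be the set of points computed so far. Choose a $(q+2\varepsilon n)$-dense set $K\subset G(Z)$ and a point in $K$. Put $F=\emptyset$.
2. (*Transfer.*) Extend the walk to the chosen point by at most $2L$ steps that avoid $Z$. In the first phase, simply start the walk there.
3. Play $n^2$ *rounds*. In a round, answer the next $q$ computations by the current function $f_t$ and add their points to $F$. Then extend the walk by one step to an $F$-safe point of $K$.

**Lemma 6.** *Let $Nq\le\gamma2^{n-2}$, and suppose that the set $K$ in step 1 can always be found. Then the adversary can play $N$ rounds, with at least $\varepsilon n/2$ choices for the step in each round. Steps 1 and 2 of a new phase can be performed after any round. If $X^0,\dots,X^m$ is the resulting walk, then all answers agree with $f_m$, and $X^m$ has not been computed.*

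*Proof.* Every point is $\emptyset$-safe, and always $|F|\le qn^2\le n^3$. So Lemma 4 provides the steps in the rounds.

After a round the set of computed points is $Z'=Z\cup F$. By Lemma 5, the end of the walk reaches more than half of the cube in at most $L$ steps inside $G(Z)\setminus F$. Any point of $G(Z')$ does the same inside $G(Z')$. The two reached sets intersect, and both families of routes avoid $Z'$. This gives the transfer.

The walk never steps onto a point that has already been computed. The last assertion follows from this and Lemma 1. ∎

For randomized algorithms we use the simple random walk, which inverts a uniformly chosen coordinate at each step. Put $\pi(\Delta)=\max_Y\Pr\{X^\Delta=Y\}$, where $X^0$ is fixed.

**Lemma 7.** *For $\Delta\ge1$ we have $\pi(\Delta)\le2(\Delta/(en))^{\Delta/2}$. Moreover, $\pi(\Delta)\le2e^{-n/2}$ for $\Delta\ge n$, and $\pi(\Delta)\le3\cdot2^{-n}$ for $\Delta\ge n^2$.*

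*Proof.* Let $\xi$ be a sum of $n$ independent uniform signs. The character of a set $I$ of coordinates is an eigenfunction of the walk with eigenvalue $1-2|I|/n$. Fourier inversion therefore gives $\pi(\Delta)\le\mathbf E|\xi/n|^\Delta$.

The first bound follows from $|\xi|^\Delta\le(\Delta/(eu))^\Delta e^{u|\xi|}$ and $\mathbf Ee^{u|\xi|}\le2e^{nu^2/2}$, with $u=\sqrt{\Delta/n}$. The second follows because $\pi$ is nonincreasing. For the third, use $\mathbf E|\xi/n|^\Delta\le2^{1-n}+(1-2/n)^\Delta$. ∎

## 3. Algorithms and Their Efficiency

All algorithms below move between neighbouring points. They differ only in how the next point is chosen. The first is steepest descent, the method studied by Antamoshkin and Semenkin (1998).

**Algorithm 1.**

1. Take any point $X$ and compute $f(X)$.
2. Compute $f$ at all neighbours of $X$. If none is better than $X$, stop.
3. Replace $X$ by a best neighbour and go to 2.

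A run with $m$ moves uses at most $n(m+1)+1$ computations, and $m\le b-1$ on $\mathcal U(n,b)$. The second algorithm accepts the first improvement it meets. A single move may still cost $n$ computations, but the scanning order prevents this from happening too often.

**Algorithm 2.**

1. Take any point $X$ and compute $f(X)$.
2. List the coordinates $i$ with $x_i=0$ in decreasing order, followed by the coordinates with $x_i=1$ in increasing order.
3. Compute $f(X+e_i)$ in the order of this list. At the first $i$ with $f(X+e_i)<f(X)$, replace $X$ by $X+e_i$ and go to 2.
4. If the list is exhausted, stop.

**Theorem 1.** *For any function $f$ and any integer $0\le k\le n/2$, a run of Algorithm 2 with $m$ moves uses at most $T_1$ computations, where*

$$T_1=(n-k)m+2kV(n,k)+n^2/4+n+1.$$

*Proof.* Let $z_i$ be the number of indices $j>i$ with $x_j=0$. A move that changes $x_i$ from 0 to 1 costs $z_i+1$ computations. A move that changes $x_i$ from 1 to 0 costs $z_i+i$, because the coordinates tried are $1,\dots,i$ and the zero coordinates beyond $i$. Put

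$$\varphi(X)=\frac12\sum_{j=1}^n(j-1)x_j,\qquad \sigma_i(X)=\sum_{j>i}(1-2x_j).$$

For both kinds of move, the cost plus the increment of $\varphi$ equals

$$z_i+\frac{i+1}2=\frac{n+1+\sigma_i(X)}2.\tag{7}$$

Call $X$ exceptional if $\sigma_i(X)\ge n-2k$ for some $0\le i\le n$. The numbers $\sigma_n,\dots,\sigma_0$ are the partial sums of a sequence of signs. By the reflection principle, the number of exceptional points is at most twice the number of points with $\sigma_0(X)\ge n-2k$. So there are at most $2V(n,k)$ of them.

The quantity (7) is at most $n$ at an exceptional point and at most $n-k$ at any other point. No point is visited twice, since $f$ strictly decreases. Sum (7) over the moves, use $0\le\varphi\le n^2/4$, and add $n+1$ for the initial point and the last scan. ∎

**Theorem 2.** *If $n\ll b\ll2^n/n^{3/2}$, then*

$$D(\mathcal U(n,b))=(1-\rho+o(1))\,nb,$$

*and Algorithm 2 attains this estimate from every initial point.*

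*Proof.* Fix $0<\varepsilon<1/10$.

For the upper bound, apply Theorem 1 with $m<b$ and $k=\max\{0,\lfloor(\rho-\varepsilon)n\rfloor\}$. If $k>0$, then (4) gives $V(n,k)\le b\,2^{-cn}$ with $c=c(\varepsilon)>0$. In either case $T_1\le(1-\rho+\varepsilon+o(1))nb$.

For the lower bound, take any deterministic algorithm and let the adversary play $N$ rounds, where

$$q=\lfloor(1-\rho-3\varepsilon)n\rfloor,\qquad N=\lfloor(1-\varepsilon)b\rfloor.$$

Throughout the game $|Z|\le Nq\le nb=o(\gamma2^n)$. By Lemma 3, the complement of $G(Z)$ has $O(n^{3/2}b)$ points. By Corollary 1, $G(Z)$ contains a $(1-\rho-\varepsilon)n$-dense set, which is $(q+2\varepsilon n)$-dense. Thus Lemma 6 applies.

There are at most $N/n^2$ transfers, so the walk has length

$$m\le N(1+2L/n^2)=(1+o(1))N.$$

Hence $m+n+1\le b$, and $f_m\in\mathcal U(n,b)$ by Lemma 1. On this function the algorithm makes $Nq$ computations without meeting the minimum point. As $\varepsilon$ is arbitrary, the theorem follows. ∎

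REMARK 2. In the range of Theorem 2, the classical estimate $nb$ is asymptotically unimprovable for deterministic algorithms exactly when $b=2^{o(n)}$. The optimal constant is about $0.89$ for $b=2^{0.5n}$ and about $0.68$ for $b=2^{0.9n}$. It is $1/2$ for $b=2^{n-o(n)}$.

The answer changes if we bound the number of moves of steepest descent instead of the number of values.

**Theorem 3.** *If $n\ll\ell\ll2^n/n^4$, then*

$$D(\mathcal S(n,\ell))=(1+o(1))\,n\ell,$$

*and Algorithm 1 attains this estimate.*

*Proof.* Only the lower bound needs proof. For $\ell\le n^2$ it follows from Theorem 2, since $\mathcal U(n,\ell+1)\subset\mathcal S(n,\ell)$ and $\rho\to0$. So let $\ell>n^2$, and fix $0<\delta<1$ and a deterministic algorithm. We let the adversary build a walk longer than $\ell$, and then use uncomputed points to create shortcuts.

*The walk.* Take $\varepsilon=1/10$, $q=\lfloor n/5\rfloor$ and $N=\lfloor(1-\delta)n\ell/q\rfloor=O(\ell)$. In each phase choose $K\subset G(Z)$ to be $2n/5$-dense and at distance at least 5 from the walk built so far. Only $O(n^4\ell)=o(2^n)$ points are excluded, so Lemma 2(b) supplies such a set. In each round choose the step uniformly among the permitted ones.

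After $N$ rounds, perform steps 1 and 2 of one more phase. The walk then ends at a point $X^m\in G=G(Z)$, where $Z$ is the final set of computed points and $|Z|\le(1-\delta)n\ell$. The transfers have total length $O(L(N/n^2+1))=o(\ell)$.

Call a time $t$ *regular* if $X^t$ was reached by the step of a round. Call a regular time $t$ *crowded* if $d(X^s,X^t)\le4$ for some regular $s$ with $|s-t|\ge10$. By the choice of $K$, such $s$ and $t$ belong to the same phase.

Consider two rounds of one phase, ending at times $s$ and $t\ge s+10$. If $d(X^s,X^t)\le4$, then the ten steps before time $t$ stay within distance 14 of $X^s$, and at least three of them go towards $X^s$. Given the past, a step from such a point goes towards $X^s$ with probability at most $14/(n/20)$. So the event has probability $O(n^{-3})$. The expected number of crowded times is therefore $O(Nn^2\cdot n^{-3})=o(\ell)$. Fix an outcome with $o(\ell)$ crowded times.

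*Points without a shortcut.* Put $G^+=G\cup(\partial G\setminus Z)$. Let $P$ be the set of points that are visited at a regular, uncrowded time and have no neighbour in $G^+$. For $X\in P$ fix such a time. Let $I_X$ be the set of coordinates not used in the ten steps before it or the ten steps after it. Then $|I_X|\ge n-20$.

The sets

$$\{X+e_i:\ i\in I_X\}\cup\{X+e_i+e_j:\ i,j\in I_X,\ i\ne j\},\qquad X\in P,$$

are pairwise disjoint. Indeed, if the times of $X\ne X'$ differ by at least 10, then $d(X,X')\ge5$. Otherwise $X$ and $X'$ differ in a coordinate outside $I_X\cup I_{X'}$.

For $X\in P$ and $i\in I_X$, the point $X+e_i$ either lies in $Z$ or has no neighbour in $G$. In the second case at least $n-21$ points $X+e_i+e_j$ with $j\in I_X\setminus\{i\}$ lie outside $G$. Each such point arises from at most two pairs $(X,i)$. Hence, by Lemma 3,

$$(n-20)|P|\le|Z|+\frac{2|B_2^n\setminus G|}{n-21}\le(1-\delta)n\ell+O(\sqrt n\,\ell).$$

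Adding the transfers and the crowded times, we see that at most $(1-\delta+o(1))\ell$ points of the walk have no neighbour in $G^+$.

*The function.* For $Y\in G^+$ let $d^+(Y)$ be the length of a shortest walk from $Y$ to $X^m$ inside $G^+$. By Lemma 5, $d^+(Y)\le2L+1$. Define

$$g(Y)=\begin{cases}d^+(Y)-m-2L-2, & Y\in G^+,\\ f_m(Y), & Y\notin G^+.\end{cases}$$

All values of $g$ on $G^+$ are below all values of $f_m$. So every point outside $G^+$ keeps its better neighbour, and $g$ is unimodal with minimum point $X^m$. Since $G^+\cap Z=\emptyset$, the function $g$ agrees with all the answers.

A run of Algorithm 1 on $g$ first visits at most $n$ points of positive value. It then visits points of the walk outside $G^+$, of which only the last can have a neighbour in $G^+$. It ends with at most $2L+2$ points of $G^+$. Its length is at most $(1-\delta+o(1))\ell$, so $g\in\mathcal S(n,\ell)$. The cost of the given algorithm on $g$ exceeds $Nq\ge(1-\delta)n\ell-n$, and $\delta$ is arbitrary. ∎

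We turn to randomized search.

**Algorithm 3.** Proceed as in Algorithm 2, but at each execution of step 2 list the coordinates in a new uniformly random order.

**Theorem 4.** *If $2n\le b\ll2^{n/2}/\sqrt n$, then*

$$(1/2-o(1))\,n(b-n-1)\le R(\mathcal U(n,b))\le\frac{(n+1)(b-1)}2+1.$$

*In particular, if also $b\gg n$, then (3) holds and Algorithm 3 attains it.*

*Proof.* At a point other than $X^*$, Algorithm 3 finds an improvement after at most $(n+1)/2$ computations on average. It makes at most $b-1$ moves. This gives the upper bound.

For the lower bound fix $0<\varepsilon<1/2$, and put $m=b-n-1$ and $T=\lfloor(1/2-\varepsilon)nm\rfloor$. Note that $Tm=o(2^n)$ and $T\le\sqrt n\,2^{n/2}$. Let $X^0,\dots,X^m$ be the simple random walk from the origin, so that $f_m\in\mathcal U(n,b)$.

By fixing the random choices of an algorithm, it suffices to prove the following. Every deterministic algorithm meets $X^m$ within $T$ computations with probability $o(1)$, uniformly over algorithms. We may assume that on every function the algorithm computes exactly $T$ distinct points.

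Let $Y_t(k)$ be the $k$th point computed in the run on $f_t$. It is determined by $X^0,\dots,X^t$. The *record* of a run is the largest $t>0$ for which the value $-t$ has been obtained, or 0 if there is none. An increase of the record by $\Delta$ is a *jump of size $\Delta$*. The run on $f_m$ meets $X^m$ exactly when the sizes of its jumps add up to $m$.

By Lemma 1, as long as the record is at most $t$, the runs on $f_m$ and $f_t$ coincide. So a jump from $t$ to $t+\Delta$ at computation $k$ implies

$$X^{t+\Delta}=Y_t(k).\tag{8}$$

*Jumps of size at most $n$.* Let $J$ be their total size. Choose a constant $0<\delta\le1/2$ so small that, with $\mu=\delta(1/2-\varepsilon/4)$,

$$e^\mu\,\frac{1-e^{-\delta}}{\delta}<1.$$

This is possible because $(1-e^{-\delta})/\delta=e^{-\delta/2+O(\delta^2)}$. Put $\lambda=\delta/n$. Put $w(\Delta)=e^{\mu\Delta}$ for $\Delta\le n$ and $w(\Delta)=1$ for $\Delta>n$.

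A *history* is a pair of sequences $0=k_0<\dots<k_r\le T$ and $0=t_0<\dots<t_r\le m$, with $r\ge0$. Its weight is the random variable

$$\prod_{j=1}^r e^{-\lambda(k_j-k_{j-1})}\,w(t_j-t_{j-1})\,\mathbf 1\{X^{t_j}=Y_{t_{j-1}}(k_j)\}.$$

This weight is determined by $X^0,\dots,X^{t_r}$. Condition on these points, and sum the expected new factor over all extensions of the history by one pair $(k,t_r+\Delta)$. The points $Y_{t_r}(k)$ are distinct. After one step the walk is uniform on $n$ points. After two steps it returns with probability $1/n$ and is at any other given point with probability at most $2/n^2$. So the sum is at most

$$\frac{e^\mu}n\sum_{j=1}^ne^{-\lambda j}+e^{2\mu}\Big(\frac1n+\frac2{\lambda n^2}\Big)+\frac1\lambda\sum_{\Delta=3}^m w(\Delta)\pi(\Delta).\tag{9}$$

The first term is at most $e^\mu(1-e^{-\delta})/\delta$, and the second is $O(1/n)$. For $3\le\Delta\le n$, Lemma 7 and $\mu\le1/4$ give $w(\Delta)\pi(\Delta)\le2(\Delta/n)^{3/2}e^{-\Delta/4}$. Hence the third term is $O(n^{-1/2}+nme^{-n/2})=o(1)$.

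Thus (9) is at most a constant $\alpha<1$. By induction on $r$, the expected total weight of all histories is at most $\sum_r\alpha^r=1/(1-\alpha)$. By (8), the history formed by the actual jumps has weight at least $e^{\mu J-\lambda T}$. If $J\ge(1-\varepsilon)m$, then $\mu J-\lambda T\ge\delta\varepsilon m/4$. Markov's inequality gives

$$\Pr\{J\ge(1-\varepsilon)m\}\le\frac{e^{-\delta\varepsilon m/4}}{1-\alpha}=o(1).\tag{10}$$

*Larger jumps.* For $0\le t\le m$, $0\le k<T$ and $W\ge0$, let $H_{t,k}(W)$ be the event that both of the following hold:

- in the run on $f_t$, the record after $k$ computations is $t$;
- none of $Y_t(1),\dots,Y_t(k)$ equals $X^s$ for any $t<s\le\min\{t+W,m\}$.

This event is determined by the walk up to time $\min\{t+W,m\}$. Put $M(W)=\sum_{t,k}\Pr H_{t,k}(W)$. Clearly $M(0)\le(m+1)T$. By Lemma 1, $H_{t,k}(\infty)$ says exactly that the run on $f_m$ has record $t$ after $k$ computations. Hence $M(\infty)=T$.

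If $H_{t,k}(W+n^2)$ holds and $H_{t,k}(\infty)$ fails, then $H_{t,k}(W)$ holds and the walk meets one of $Y_t(1),\dots,Y_t(k)$ after time $t+W+n^2$. By the Markov property and Lemma 7,

$$M(W+n^2)\le T+3Tm2^{-n}M(W)\le T+M(W)/2.$$

Applying this $n$ times gives $M(n^3)\le2T+2^{-n}(m+1)T\le3T$.

By (8) and the Markov property, the expected number of jumps of a given size $\Delta>W$ is at most $M(W)\pi(\Delta-W)$. Take first $W=n^3$. The expected number of jumps larger than $2n^3$ is then at most $9Tm2^{-n}=o(1)$. Take next $W=0$. The expected total size of the jumps with $n<\Delta\le2n^3$ is then at most

$$(2n^3)^2\,(m+1)T\cdot2e^{-n/2}=o(m).$$

So with probability $1-o(1)$ the jumps larger than $n$ have total size less than $\varepsilon m$. Together with (10), this shows that the record stays below $m$ with probability $1-o(1)$. ∎

COROLLARY 2. Uniformly for all $b\ge2n$,

$$R(\mathcal U(n,b))=\Theta\big(\min\{nb,\sqrt{n2^n}\}\big).$$

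*Proof.* The upper bounds are those of Algorithm 3 and of Aldous (1983). Suppose that the lower bound fails. Then along some sequence $R(\mathcal U(n,b))\le\eta_n^2\min\{nb,\sqrt{n2^n}\}$, where $1/n\le\eta_n\to0$. Put $b'=\min\{b,\lfloor\eta_n\sqrt{2^n/n}\rfloor\}$. Theorem 4 gives

$$R(\mathcal U(n,b))\ge R(\mathcal U(n,b'))\ge\frac{nb'}5\ge\frac{\eta_n}6\min\{nb,\sqrt{n2^n}\},$$

a contradiction for large $n$. ∎

REMARK 3. For unrestricted $b$, Corollary 2 reduces to the randomized bound of Zhang (2009). The hard functions in Theorems 2 and 4 take values in a known interval of $b$ integers, and no two neighbouring points have equal values. So these lower bounds do not depend on constancy sets or on ignorance of the range of $f$.

## 4. Concluding Remarks

In the ranges of (1)–(3), an algorithm that remembers only its current point and examines only neighbours is asymptotically unimprovable in the worst case. Populations, long jumps and stored values cannot lower even the leading constant. What does matter is the rule for choosing the next point.

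When the length of steepest descent is bounded, Algorithm 1 is asymptotically the best deterministic method. When the number of values is bounded, Algorithm 2 is. For $n\ll b\ll2^{n/2}/\sqrt n$, randomization gains a factor of $2(1-\rho)+o(1)$, whose main term lies between about $1.78$ and $2$.

Several cases are not settled here. We do not determine the leading constants when $b$ or $\ell$ is of order $n$. In particular, Theorem 3 does not cover the weakly nonmonotone functions. We also do not determine the deterministic constant once $b$ reaches the order $2^n/n^{3/2}$. The restriction $\ell\ll2^n/n^4$ comes from our way of separating the phases and may be stronger than necessary. Finally, functions with constancy sets that contain non-optimal points without a better neighbour lie outside Definition 1.
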